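# Tight Approximability of the Minimal Committee Problem for Finite Sets and Adjacent Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of the minimal committee of $m$ finite sets (MCFS) is studied. The lower bounds published for its approximation ratio come from the set cover problem and are logarithmic in $m$. It is proved that the problem is *NP*-hard to approximate within $c\sqrt m$ for an absolute constant $c>0$, and that a deterministic polynomial algorithm achieves the ratio $O(\sqrt m)$. Thus, if $P\ne NP$, the approximability threshold is $\Theta(\sqrt m)$. Under the same assumption, this is also the threshold for two adjacent integer programs and for the optimal improvement of a given committee of $m$ linear inequalities, when the dimension is part of the input.

## INTRODUCTION

A committee of a system of constraints is a finite collection of points such that each constraint holds at more than half of them. Committees serve as generalized solutions of inconsistent systems and as decision rules in pattern recognition [2]. Suppose that the points are drawn from a given finite set. Then the search for a smallest committee is the MCFS problem. In the language of learning, one seeks the shortest majority vote of given classifiers, with repetitions allowed, that is correct on $m$ examples.

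Khachai [1] showed that this problem is *NP*-hard and at least as hard to approximate as set cover. With Feige's theorem [3], his reduction excludes the ratio $(1-\varepsilon)\ln(m-1)$ unless $NP\subseteq TIME(n^{O(\log\log n)})$. The later theorem of Dinur and Steurer [4] weakens the assumption to $P\neq NP$. We know of no stronger published lower bound for MCFS. Subsequent work on committees has concentrated on the geometric problem of affine separation [5, 6].

On the algorithmic side, if a committee of $q$ elements exists, boosting [7] finds one of $O(q^2\log m)$ elements. Multiplicative weights were applied to committee problems in [6]. Grønlund, Larsen, and Mathiasen [8] used discrepancy minimization to shorten weighted votes. They also proved that their trade-off between length and margin is optimal. That lower bound concerns the existence of short votes, not the difficulty of finding them.

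In this work we raise the lower bound from $\ln m$ to $c\sqrt m$ and show that this is optimal up to the constant. The lower bound is the main contribution. The matching algorithm is a short application of known discrepancy rounding.

The result closest in form is the theorem of Charikar, Newman, and Nikolov [9]: it is *NP*-hard to distinguish set systems of discrepancy zero from those of discrepancy $\Omega(\sqrt m)$. We borrow their use of a Hadamard matrix. Committee constraints, however, are homogeneous. An obstruction that only forces some multiplicities to be half-integers disappears when the committee is doubled. A ratio of order $\sqrt m$ requires an obstruction that survives multiplication by every integer up to $c\sqrt m$, and it must be expressed by only $m$ constraints. Most of the paper is devoted to constructing one.

The paper has four sections. Section 1 states the problem and the main theorem. Section 2 proves the lower bound by a deterministic reduction from 3-SAT that does not use the PCP theorem. Section 3 describes the algorithm. Section 4 transfers both bounds to the adjacent problems considered in [1].

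## 1. STATEMENT OF THE PROBLEM AND OF THE MAIN RESULT

Let $D_1,\dots,D_m$ be nonempty, not necessarily distinct, subsets of $X=\{x^1,\dots,x^p\}$. A *committee* of the system

$$x\in D_j\qquad (j\in\mathbb N_m=\{1,\dots,m\})\tag{1}$$

is a finite sequence of elements of $X$ such that every $D_j$ contains more than half of its terms.

**The Problem of the Minimal Committee of Finite Sets (MCFS):**

*Given $X$ and $D_1,\dots,D_m$, find a shortest committee of (1), or report that none exists.*

As in [1], an instance is encoded by the $m\times p$ matrix $C$ with $c_{ji}=1$ if $x^i\in D_j$ and $c_{ji}=-1$ otherwise. A committee is encoded by its vector of multiplicities. Committees are thus exactly the vectors

$$t\in\mathbb Z_+^p\quad\text{with}\quad Ct\ge\mathbf 1,$$

where $\mathbb Z_+$ is the set of nonnegative integers and $\mathbf 1$ is the all-ones vector. The *size* of $t$ is $|t|=\sum_i t_i$, and $\mathrm{OPT}$ denotes the least size of a committee.

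The following bound is known.

**Theorem 1** ([1] combined with [4]). If $P\ne NP$, then for no $\varepsilon>0$ does MCFS have a polynomial algorithm with approximation ratio $(1-\varepsilon)\ln(m-1)$.

Our main result is the following.

**Theorem 2.** There are absolute constants $c_1,c_2>0$ with these properties.

(a) Given an MCFS instance and a positive integer $k$, it is *NP*-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>c_1\sqrt m\,k$. This holds even for instances that have a committee, satisfy $p\le m$ and $k\le m^{O(1)}$, and have $m$ larger than any prescribed constant.

(b) A deterministic polynomial algorithm either finds a committee of size at most $c_2\sqrt m\cdot\mathrm{OPT}$ or correctly reports that none exists.

In particular, if $P\ne NP$, the best ratio achievable in polynomial time is of order $\sqrt m$.

## 2. INAPPROXIMABILITY OF THE MCFS PROBLEM

Theorem 2(a) follows from two auxiliary propositions. The first gives hard homogeneous systems of equations whose gap $\Lambda$ exceeds the square root of their size. The second gives a code of nearly linear length that turns one nonintegral coordinate into a constant fraction of such coordinates. We combine them into a committee problem with $O(\Lambda^2)$ sets.

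### 2.1. Addition Systems with a Large Gap

An *addition system* in unknowns $\mu_1,\dots,\mu_d$ is a list of equations $\mu_i=\mu_j+\mu_k$, in which the indices may coincide. By a *solution* we always mean a solution in $\mathbb Z_+^d$.

**Proposition 1.** From a 3-CNF formula $\Phi$ one can construct, in polynomial time, a power of two $\Lambda$ and an addition system with $d=\Lambda^{9/5}$ unknowns and at most $d$ equations such that:

(i) if $\Phi$ is satisfiable, there is a solution in $\{0,1\}^d$ with $\mu_1=1$;

(ii) if $\Phi$ is unsatisfiable, there is no solution with $1\le\mu_1\le\Lambda$;

(iii) in either case, the construction supplies a solution with $\mu_1=\max_j\mu_j=2\Lambda$.

The number $\Lambda$ can be made larger than any prescribed constant.

The proof draws on several earlier ideas. Obtaining polynomial gaps by encoding a witness so that short lists of symbols leave few candidates goes back to Umans [10]. Tables indexed by the values of a polynomial that encodes the assignment appear in the recent reductions for codes and lattices [11, 12]. Our equations are consistency conditions of Sherali–Adams type [13], and conditioning is a standard way to analyze such conditions. Here conditioning is what keeps the size below $\Lambda^2$.

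We may assume that $\Phi$ has $n$ variables and at most $n$ clauses, each on three distinct variables, where $n$ is a large power of two. Put

$$h=n^{20},\qquad q=n^{22},\qquad L=n^{39},\qquad s=500,\qquad \Lambda=L^s=n^{19500}.$$

Let $\Omega=\mathbb F_2^n$ be the set of assignments, with standard basis $e_1,\dots,e_n$. Fix an irreducible polynomial $E\in\mathbb F_q[T]$ of degree $n$. In characteristic two, this polynomial and the fields used below can be constructed in deterministic polynomial time [14]. For $x\in\Omega$, put

$$f_x(T)=\sum_{i=1}^n x_iT^{i-1},\qquad g_x=f_x^{\,h}\bmod E .$$

Let $\mathcal H$ consist of the following maps on $\Omega$:

- the *light* maps $x\mapsto(f_x(y),g_x(y))$, for $y\in\mathbb F_q$;
- the *heavy* maps $x\mapsto f_x(y)$, for $y\in\mathbb F_{q^4}$;
- for each clause, the projection onto its three variables.

All these maps are $\mathbb F_2$-linear, because $h$ is a power of two.

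The light maps form a Parvaresh–Vardy code [15]. The next lemma and its proof are a special case of the argument of Guruswami, Umans, and Vadhan [16]. The linear variant was noted by Cheraghchi [17].

**Lemma 1.** If $M\subseteq\Omega$ and $|a(M)|\le L$ for every light map $a$, then $|M|<h^2$.

**Proof.** There are at most $qL<(q/2)h^2$ points of the form $(y,f_x(y),g_x(y))$ with $y\in\mathbb F_q$ and $x\in M$. Hence some nonzero $Q\in\mathbb F_q[T,Y,Z]$ with $\deg_TQ<q/2$ and $\deg_YQ,\deg_ZQ<h$ vanishes at all of them. Choose such a $Q$ of least degree in $T$. Since $E$ has no root in $\mathbb F_q$, it does not divide $Q$.

For $x\in M$, the polynomial $Q(T,f_x,g_x)$ vanishes on $\mathbb F_q$ and has degree less than $q/2+2nh\le q$. It is therefore zero. Consequently, $f_x$ is a root of $Q(T,Y,Y^h)\bmod E$, regarded as a polynomial in $Y$ over the field $\mathbb F_q[T]/(E)$. This polynomial is nonzero and has degree less than $h^2$, because the exponents $j+hk$ with $0\le j,k<h$ are distinct. Distinct $x$ give distinct roots. The lemma is proved.

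**Proof of Proposition 1.** *1. Construction.* For $a\in\mathcal H$ and $0\le i\le n$, put

$$a_i(x)=a(x_1,\dots,x_i,0,\dots,0).$$

Then $a_0=0$, $a_n=a$, and

$$a_i(x)=a_{i-1}(x)+x_i\,a(e_i).\tag{2}$$

We use the following terms.

- A *probe* is a map $a_i$ or a coordinate function $x_i$. The probe $a_i$ is *light* if $a$ is light.
- A *view* is a triple of probes, regarded as one linear map. Single probes and pairs are treated as views by repeating an entry.
- A *fibre* of a map is a nonempty preimage of a point.
- A *condition* is a nonempty intersection of at most $s$ fibres of light probes. In particular, $\Omega$ is a condition.

Introduce an unknown $\mu(W\cap S)$ for every nonempty set $W\cap S$, where $W$ is a condition and $S$ is a fibre of a view. Equal sets receive the same unknown, and $\mu(\varnothing)$ means zero.

For every condition $W$, all views $V,V'$ with $\ker V'\subseteq\ker V$, and every fibre $S$ of $V$, impose

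$$\mu(W\cap S)=\sum_{S'}\mu(W\cap S'),\tag{3}$$

where $S'$ runs over the fibres of $V'$ contained in $S$. For every condition $W$ and every clause, also impose

$$\mu(W\cap S)=0,\tag{4}$$

where $S$ is the set of assignments violating that clause.

There are at most $n^{90}$ probes, each with at most $n^{88}$ fibres. So there are at most $n^{270}$ views, each with at most $n^{264}$ fibres. The light probes have at most $(n+1)q^3\le n^{68}$ fibres in total, so there are at most $n^{68s}$ conditions. Equations (3) and (4) therefore contain

$$O(n^{68s+540+264})=O(n^{34804})$$

occurrences of unknowns. All sets involved are affine subspaces over $\mathbb F_2$, so Gaussian elimination lets us write the equations in polynomial time.

To obtain an addition system, add an unknown $o$ with $o=o+o$. Replace each equation $\nu=\nu_1+\dots+\nu_k$, where $k\ge0$, by the equations $\sigma_j=\sigma_{j-1}+\nu_j$ for $1\le j\le k$ and $\nu=\sigma_k+o$. Here $\sigma_0$ stands for $o$, and the other $\sigma_j$ are new unknowns.

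Finally, add unknowns $\omega_0,\dots,\omega_r$, where $2^r=2\Lambda$, and the distinguished unknown $\mu_1$, with the equations

$$\omega_{j+1}=\omega_j+\omega_j\quad(0\le j<r),\qquad \mu_1=\mu(\Omega)+\omega_r .$$

For large $n$, there are at most $n^{35100}=\Lambda^{9/5}$ unknowns and equations. Pad the system with unused unknowns.

*2. Properties (i) and (iii).* Let $x^*$ satisfy $\Phi$. Give a set the value $1$ if it contains $x^*$ and the value $0$ otherwise, and put $\omega_0=0$. Equations (3) and (4) hold, and all partial sums are $0$ or $1$. This proves (i). For (iii), give every set the value $0$ and put $\omega_0=1$.

*3. Choice of a condition.* To prove (ii), suppose that there is a solution with $1\le\mu_1\le\Lambda$. We show that $\Phi$ is satisfiable. Since $\omega_r$ is a multiple of $2\Lambda$, it is zero, and $1\le\mu(\Omega)\le L^s$.

We claim that there is a condition $W$ with $\mu(W)>0$ such that every light probe has at most $L$ fibres $S$ with $\mu(W\cap S)>0$. Start from $W_0=\Omega$. Suppose that $k<s$ and that some light probe has more than $L$ such fibres for $W_k$. Choose the fibre $S$ for which $\mu(W_k\cap S)$ is positive and least, and put $W_{k+1}=W_k\cap S$. By (3), applied to the zero view and this probe,

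$$0<\mu(W_{k+1})<\mu(W_k)/L .$$

If this happened $s$ times, the integer $\mu(W_s)$ would lie strictly between $0$ and $1$. The claim follows.

Fix such a $W$. For a view $V$, define

$$\operatorname{supp}V=\{\alpha:\ \mu(W\cap V^{-1}(\alpha))>0\}.$$

Equation (3) and nonnegativity give

$$V=\psi\circ V'\quad\Longrightarrow\quad\operatorname{supp}V=\psi(\operatorname{supp}V')\tag{5}$$

for any views $V,V'$ and any map $\psi$. All supports are nonempty, and the support of a light probe has at most $L$ elements.

*4. Recovery of an assignment.* We construct sets $M_0=\{0\}$ and $M_j\subseteq M_{j-1}+\{0,e_j\}$, for $1\le j\le n$, such that

$$\operatorname{supp}(a_{j-1},x_j)=\{(a_{j-1}(w),w_j):w\in M_j\}\quad\text{for all }a\in\mathcal H.\tag{6}$$

By (2) and (5), this identity implies $\operatorname{supp}a_j=a(M_j)$. Lemma 1 then gives $|M_j|<h^2$.

Suppose that $M_0,\dots,M_i$ have been constructed, where $0\le i<n$. Two distinct points of $\Omega$ have equal images under fewer than $n$ heavy maps. Fewer than $nh^4$ pairs of points lie within one of the sets $M_0,\dots,M_i$, and $n^2h^4<q^4$. Hence some heavy map $b$ is injective on each of these sets.

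We first show, by induction on $j$, that for all $a\in\mathcal H$ and $0\le j\le i$,

$$\operatorname{supp}(a_j,b_j)\subseteq\{(a(w),b(w)):w\in M_j\}.\tag{7}$$

This is clear for $j=0$. Let $j\ge1$. By (5), any element of $\operatorname{supp}(a_j,b_j)$ is obtained through (2) from an element of $\operatorname{supp}(a_{j-1},b_{j-1},x_j)$. By (5) and the induction hypothesis, the latter element has the form $(a(u),b(u),\xi)$ with $u\in M_{j-1}$.

Identity (6) for the map $b$ gives $w\in M_j$ with $b_{j-1}(w)=b(u)$ and $w_j=\xi$. Since $b$ is injective on $M_{j-1}$, we have $w=u+\xi e_j$. The original element is therefore $(a(w),b(w))$. This proves (7).

Now define

$$M_{i+1}=\{u+\xi e_{i+1}:\ u\in M_i,\ (b(u),\xi)\in\operatorname{supp}(b_i,x_{i+1})\}.$$

Fix $a\in\mathcal H$. By (5) and (7), every element of $\operatorname{supp}(a_i,b_i,x_{i+1})$ has the form $(a(u),b(u),\xi)$ with $u\in M_i$ and $u+\xi e_{i+1}\in M_{i+1}$.

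Conversely, take any such $u$ and $\xi$. By (5), the pair $(b(u),\xi)$ extends to an element $(a(u'),b(u'),\xi)$ of that support, with $u'\in M_i$ and $b(u')=b(u)$. Injectivity gives $u'=u$. The support therefore consists of exactly these triples. Deleting the middle entry yields (6) for $j=i+1$.

At the end, $a(M_n)=\operatorname{supp}a$ for every $a\in\mathcal H$. In particular, $M_n$ is nonempty. Apply this identity to the clause projections. By (4), no point of $M_n$ violates a clause, so $\Phi$ is satisfiable. The proposition is proved.

### 2.2. A Code for Testing Integrality

Call a real number *far* if its distance from $\mathbb Z$ is at least $1/5$.

**Proposition 2.** There is a constant $\beta\in(0,1)$ with the following property. For every sufficiently large $d$, one can construct, in time polynomial in $d$, a matrix $G\in\mathbb Z_+^{R\times d}$ with $R=O(d^{21/20})$ and row sums at most $d^{O(1)}$. If $v\in\mathbb R^d$ has a far coordinate, then $Gv$ has at least $\beta R$ far coordinates.

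As in the codes of Tanner and of Sipser and Spielman [18], we place symbols on the edges of an expander and use a small code at each vertex. We begin with the small code.

**Lemma 2.** Let $r\ge2$ and $K=\lfloor32r\ln(60r)\rfloor+1$. There is a matrix $U\in\{0,1,2,3\}^{K\times r}$ such that $Uv$ has at least $K/8$ far coordinates whenever $v\in\mathbb R^r$ has one.

**Proof.** Let $\xi$ be far and let $\eta$ be real. The four numbers $\eta+j\xi$, $0\le j\le 3$, cannot all be at distance less than $1/4$ from $\mathbb Z$. Otherwise, take their representatives modulo $1$ in $(-1/4,1/4)$. The three consecutive differences lie in $(-1/2,1/2)$ and are congruent to $\xi$. They are therefore equal and have absolute value at least $1/5$. This is impossible, since $3/5>1/2$.

Choose the entries of $U$ independently and uniformly. Fix $v$ with a far coordinate. Each coordinate of $Uv$ is then at distance at least $1/4$ from $\mathbb Z$ with probability at least $1/4$. By Hoeffding's inequality, the probability that fewer than $K/8$ coordinates have this property is at most $e^{-K/32}<(60r)^{-r}$. The grid $(60r)^{-1}\mathbb Z^r$ has $(60r)^r$ points modulo $\mathbb Z^r$. Hence a single $U$ works for all grid points that have a far coordinate.

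Round an arbitrary $v$ to a nearest grid point. A far coordinate stays far, because $1/5$ and $4/5$ are grid values. Each coordinate of $Uv$ changes by at most $3r/(60r)=1/4-1/5$. The lemma is proved.

**Proof of Proposition 2.** We use the Margulis–Gabber–Galil expanders [19, Theorem 8.2]. For every $k$, these are explicit $8$-regular multigraphs on $k^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<0.9\cdot 8$.

Take the bipartite double cover of the $j$th power of such a graph. It has $k^2$ vertices on each side and degree $r=8^j$. Put $\rho=0.9^j$. By the expander mixing lemma [19, Lemma 2.5], the fraction of its edges that join given sets of densities $\sigma_1,\sigma_2$ on the two sides is at most

$$\sigma_1\sigma_2+\rho\sqrt{\sigma_1\sigma_2}.$$

Put $\theta=1/(128\rho)$, and let $K$ be as in Lemma 2. Since $K/r=O(j)$, we can fix $j$ so that $\theta\ge2$ and $8K/r\le\theta^{1/20}$. From now on $r$, $K$, $\rho$, $\theta$, and the matrix $U$ are constants.

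One *round* transforms a vector of length $R_0\ge r$ as follows. Take $k=\lceil\sqrt{R_0/r}\,\rceil$, so that $R_0\le k^2r\le4R_0$. Write the coordinates on distinct edges of the bipartite graph, and write zeros on the remaining edges. At each vertex, apply $U$ to the $r$ numbers on its edges, and concatenate the results. This is a linear map. The new length $2k^2K$ lies between $R_0$ and $\theta^{1/20}R_0$.

Suppose that a fraction at least $\alpha$ of the input coordinates are far, where $0<\alpha\le\rho^2$. On each side, consider the density of the vertices that meet a far edge, and let $\sigma$ be the larger of the two densities. Then

$$\alpha/4\le\sigma^2+\rho\sigma .$$

This forces $\sigma\ge\alpha/(8\rho)$. Indeed, otherwise $\sigma<\rho$, and the right-hand side is at most $2\rho\sigma<\alpha/4$. By Lemma 2, a fraction at least $\sigma/16\ge\theta\alpha$ of the output coordinates are far.

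Let $G$ be the composition of $J=\lceil\log_\theta d\rceil$ rounds. If the input has a far coordinate, the far fraction after $i$ rounds is at least $\min\{\theta^i/d,\rho^2\}$. We may therefore take $\beta=\rho^2$. The final length is at most $d(\theta d)^{1/20}$, and the row sums are at most $(3r)^J=d^{O(1)}$. The proposition is proved.

### 2.3. The Reduction to the MCFS Problem

**Proof of Theorem 2(a).** Given $\Phi$, take the addition system of Proposition 1 and the matrix $G$ of Proposition 2. Then $d=\Lambda^{1.8}$ and $R=O(\Lambda^{1.89})$. Throughout, $\Lambda$ is assumed sufficiently large.

Let $\Gamma\ge1$ be the largest row sum of $G$. Let $\ell$ be the least integer with $2^\ell\ge\Lambda^3\Gamma$, and let $w$ be the greatest integer with $2^wR\le\Lambda^2$. Then

$$\ell=O(\log\Lambda),\qquad 0\le w\le\ell,\qquad 2^wR>\Lambda^2/2 .$$

*1. The set $X$.* We build a rooted forest. Its leaves have level $0$, and a parent is one level above its children. There are two kinds of components.

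- For each $j\in\mathbb N_d$, there is a path with nodes $(j,l)$ at levels $l=0,\dots,\ell_j$. Here $\ell_1=3\ell$, and $\ell_j=2\ell$ for $j>1$.
- For each $i\in\mathbb N_R$, there is a tree $T_i$ with root $r_i$ at level $\ell$. Its nodes above level $w$ have one child, and its nodes at levels $1,\dots,w$ have two. Thus it has $2^w$ leaves.

The number of nodes is at most $d(3\ell+1)+R(2^{w+1}+\ell)$. This is at most $N=4\Lambda^2$, which is a power of two.

The set $X$ has three elements for each node $u$, whose multiplicities we denote by $a_u,b_u,c_u$. It has two further elements, with multiplicities $z$ and $\tau$.

*2. The sets $D_j$.* We specify each set by its row of $C$, that is, by a strict homogeneous inequality in the multiplicities with all coefficients $\pm1$. Put

$$\Delta=z+\sum_u(a_u-b_u-c_u).$$

A *signed sum* is a sum of some distinct variables $a_u$ minus a sum of some distinct variables $b_u$ and $c_u$. For any signed sum $F$, the form $2F-\Delta$ has coefficient $\pm1$ at every variable except $\tau$, which is absent. Hence each inequality $\pm(2F-\Delta)\pm\tau>0$ is an admissible row.

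Write $u^+$ for the parent of $u$, and regard an only child as a first child. Consider four lists of signed sums:

- $a_u-b_u$, for all nodes $u$;
- $a_u-c_u$, for all nodes $u$;
- $a_{u^+}-b_u-c_u$, for all first children $u$;
- $a_{u^+}-b_u-c_u$, for all second children $u$.

No variable occurs twice within a list. Pad each list with zeros to length $N$. Let $H$ be the Sylvester–Hadamard matrix of order $N$. Its entries are $\pm1$, its first row is $\mathbf 1$, and $H^{\mathsf T}H=NI$.

Let $\mathcal F$ consist of the zero form and the following signed sums.

(A) For each of the four lists $(\varphi_1,\dots,\varphi_N)$ and each $i\in\mathbb N_N$, the sum $\sum_{j:H_{ij}=1}\varphi_j$.

(B) For each equation $\mu_i=\mu_j+\mu_{j'}$, the sum $a_{(i,\ell)}-b_{(j,\ell)}-c_{(j',\ell)}$.

(C) For each $i\in\mathbb N_R$, the sum $\sum a_{(j,\ell+l)}-b_{r_i}$, taken over the pairs $(j,l)$ for which $2^l$ occurs in the binary expansion of $G_{ij}$. There are at most $\Gamma$ such pairs, and all have $l<\ell$.

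For each $F\in\mathcal F$, include the two rows

$$\tau+(2F-\Delta)>0,\qquad\tau-(2F-\Delta)>0.\tag{8}$$

Next, for $0\le l\le3\ell$, put

$$P_l=a_{(1,l)}-\sum_{i<l}b_{(1,i)},\qquad P'_l=\sum_{i<l}a_{(1,i)}-b_{(1,l)},$$

and include the rows

$$(2P_l-\Delta)-\tau>0,\qquad-(2P'_l-\Delta)-\tau>0.\tag{9}$$

Every row has a positive entry, so all the sets are nonempty. There are $8N+O(d+R+\ell)$ rows. Consequently,

$$32\Lambda^2\le m\le36\Lambda^2,\qquad p\le3N+2\le m.\tag{10}$$

The construction takes polynomial time. Put $k=9\cdot2^{3\ell}$, which is polynomial in $m$.

*3. From a solution to a committee.* Let $\mu$ solve the addition system, with $\mu_1\ge1$. Set

$$a_u=b_u=c_u=\begin{cases}2^l\mu_j,&\text{if }u=(j,l),\\ 2^l(G\mu)_i,&\text{if }u\text{ is at level }l\text{ of }T_i.\end{cases}$$

Put $z=\sum_ua_u$ and $\tau=1$. Then $\Delta=0$ and every $F\in\mathcal F$ vanishes. Also $P_l=\mu_1$ and $P'_l=-\mu_1$. Thus (8) and (9) hold, and we have a committee of size $1+4\sum_ua_u$.

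By Proposition 1(iii), this gives an explicit committee of polynomial size for every $\Phi$.

If $\Phi$ is satisfiable, use the solution of Proposition 1(i). The values $a_u$ on the first path sum to $2^{3\ell+1}-1$, and every other $a_u$ is at most $2^{2\ell}$. Hence

$$\mathrm{OPT}\le8\cdot2^{3\ell}+4N\,2^{2\ell}\le k .$$

*4. Estimates for an arbitrary committee.* Inequalities (8) with $F=0$ give $|\Delta|<\tau$, so $\tau\ge1$. They then give $|F|<\tau$ for all $F\in\mathcal F$.

Let $\varphi\in\mathbb R^N$ be the vector of values of one of the four lists. Each coordinate of $H\varphi$ equals twice a sum of type (A) minus the sum of type (A) for the first row. Its absolute value is thus less than $3\tau$. Therefore

$$\|\varphi\|_2=\|H\varphi\|_2/\sqrt N<3\tau .$$

For a node $u$ other than a root, define

$$\delta_u=a_{u^+}-2a_u=(a_{u^+}-b_u-c_u)-(a_u-b_u)-(a_u-c_u).$$

The bounds for the four lists give

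$$\|\delta\|_2\le12\tau,\qquad|a_u-b_u|\le3\tau,\qquad|a_u-c_u|\le3\tau,\tag{11}$$

where the last two inequalities hold at every node.

Let $u_l,u_{l+1},\dots,u_J$ be the path from a node at level $l$ to its root. Telescoping gives

$$\frac{a_{u_J}}{2^J}-\frac{a_{u_l}}{2^l}=\sum_{i=l}^{J-1}\frac{\delta_{u_i}}{2^{i+1}}.\tag{12}$$

Define a nonnegative vector $v\in\mathbb R^d$ by $v_j=a_{(j,\ell_j)}/2^{\ell_j}$. By (11) and (12),

$$|a_{(j,l)}-2^lv_j|\le12\tau\qquad(0\le l\le\ell_j).$$

Substitute these estimates and (11) into the sums (B) and (C). For each equation $\mu_i=\mu_j+\mu_{j'}$, we obtain

$$2^\ell|v_i-v_j-v_{j'}|\le\tau+36\tau+6\tau=43\tau.\tag{13}$$

For each $i\in\mathbb N_R$, we obtain

$$|2^\ell(Gv)_i-a_{r_i}|\le\tau+12\Gamma\tau+3\tau\le16\Gamma\tau.\tag{14}$$

Finally, put $\sigma_l=a_{(1,l)}+b_{(1,l)}$. Adding the two inequalities (9) gives $\sigma_l>\tau+\sum_{i<l}\sigma_i$. These numbers are integers, so induction yields

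$$\sigma_l\ge2^l(\tau+1)\qquad(0\le l\le3\ell).\tag{15}$$

*5. The unsatisfiable case.* Put $\gamma=\sqrt\beta/120$. Suppose that $\Phi$ is unsatisfiable and that some committee has size at most $\gamma\Lambda2^{3\ell}$. Then $v_1\le\gamma\Lambda$, and (15) with $l=3\ell$ gives

$$\tau<\gamma\Lambda.\tag{16}$$

By (11) and (15), we also have $2a_{(1,3\ell)}\ge2\cdot2^{3\ell}-3\tau$. Hence $v_1>1/2$. Since $2^\ell\ge\Lambda^3\Gamma$, estimates (13), (14), and (16) give, respectively,

$$|v_i-v_j-v_{j'}|<\frac1{10},\qquad\left|(Gv)_i-\frac{a_{r_i}}{2^\ell}\right|<\frac1{10}.\tag{17}$$

The vector $v$ must have a far coordinate. Otherwise, round it to the nearest vector $\mu\in\mathbb Z_+^d$. In every equation of the addition system, the two sides then differ by less than $3/5+1/10<1$, so they are equal. Moreover, $1\le\mu_1\le\Lambda$. This contradicts Proposition 1(ii).

By Proposition 2, the number $(Gv)_i$ is far for at least $\beta R$ indices $i$. Take such an $i$ and a leaf $u_0$ of $T_i$, with ancestors $u_1,\dots,u_\ell=r_i$. Since $a_{u_0}$ is an integer, (17) gives

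$$\left|\frac{a_{r_i}}{2^\ell}-a_{u_0}\right|\ge\frac1{10}.$$

Apply (12) and the Cauchy–Schwarz inequality, using $\sum_l2^{-l-1}\le1$. We find

$$\frac1{100}\le\sum_{l=0}^{\ell-1}\frac{\delta_{u_l}^2}{2^{l+1}} .$$

Sum this inequality over all leaves of all such trees. There are at least $\beta R2^w>\beta\Lambda^2/2$ of these leaves, and a node at level $l$ lies on the paths from at most $2^l$ of them. Hence

$$\frac{\beta\Lambda^2}{200}<\frac12\|\delta\|_2^2\le72\tau^2 .$$

This says that $\tau>\gamma\Lambda$, contrary to (16).

Thus, when $\Phi$ is unsatisfiable, (10) gives

$$\mathrm{OPT}>\gamma\Lambda2^{3\ell}\ge\frac{\gamma}{54}\sqrt m\,k .$$

Theorem 2(a) is proved with $c_1=\gamma/54$.

**Remark 1.** The constant $c_1$ is very small, and the running time of the reduction is a polynomial of very high degree. Neither has been optimized.

## 3. AN APPROXIMATION ALGORITHM FOR THE MCFS PROBLEM

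We need the deterministic form of Spencer's theorem [20].

**Theorem 3** ([21]; see also [22, Corollary 2]). There are an integer constant $K_0$ and a deterministic polynomial algorithm with the following property. Given at most $n$ subsets of a set $S$ with $|S|\le n$, the algorithm finds $\chi:S\to\{-1,1\}$ whose sum over each given subset has absolute value at most $K_0\sqrt n$.

We apply it one binary digit at a time, following Lovász, Spencer, and Vesztergombi [23]. A related procedure for weighted votes appears in [8].

**Proof of Theorem 2(b).** Solve the linear program

$$\min\{|t|:\ Ct\ge\mathbf 1,\ t\ge0\}.$$

If it is infeasible, there is no committee. Otherwise, let $t^*$ be an optimal vertex. It has at most $m$ positive coordinates, and $|t^*|\le\mathrm{OPT}$.

Put $\kappa=\lceil3K_0\sqrt{m+1}\,\rceil$ and $r=\lceil\log_2m\rceil$. Round each coordinate of $(\kappa+2)t^*$ down to a multiple of $2^{-r}$, and call the result $y$. The rounding changes each row value by at most $m2^{-r}\le1$, so $Cy\ge(\kappa+1)\mathbf 1$.

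For $i=r,r-1,\dots,1$, perform the following step.

1. Let $S\subseteq X$ be the set of coordinates at which $y$ is an odd multiple of $2^{-i}$.
2. Apply Theorem 3 with $n=m+1$ to the sets $S,D_1\cap S,\dots,D_m\cap S$.
3. Change the sign of $\chi$ if necessary, so that its sum over $S$ is nonpositive. Extend $\chi$ by zero, and replace $y$ by $y+2^{-i}\chi$.

After this step, the coordinates of $y$ are nonnegative multiples of $2^{-i+1}$. Neither the support of $y$ nor $|y|$ has increased. In particular, $|S|\le m$ at every step. Moreover,

$$|(C\chi)_j|=\Bigl|2\sum_{x\in D_j\cap S}\chi(x)-\sum_{x\in S}\chi(x)\Bigr|\le\kappa .$$

Over all steps, each coordinate of $Cy$ therefore decreases by at most $\kappa\sum_{i=1}^r2^{-i}\le\kappa$. The final vector is integral and satisfies $Cy\ge\mathbf 1$. It is a committee of size at most $(\kappa+2)\,\mathrm{OPT}=O(\sqrt m)\cdot\mathrm{OPT}$. The theorem is proved.

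## 4. ADJACENT PROBLEMS

Three problems closely related to MCFS are considered in [1]. Let $B$ consist of the distinct coordinatewise maximal columns of $C$. Let $A$ be obtained from $B$ by replacing each $-1$ by $0$. The first two problems are the integer programs

$$\min\{|t|:\ Bt\ge\mathbf 1,\ t\ge0\text{ integral}\}\tag{18}$$

and

$$\min\{s:\ At\ge s\mathbf 1,\ |t|\le2s-1,\ t\ge0\text{ integral},\ s\in\mathbb N\}.\tag{19}$$

The third concerns linear inequalities.

**The Optimal Committee Improvement Problem (COMIMP):**

*A system $(a_j,x)>0$, $j\in\mathbb N_m$, over $\mathbb Q^n$ is given together with one of its committees $Q$, written as a sequence. Find a shortest committee all of whose terms occur in $Q$, with arbitrary repetitions allowed. The dimension $n$ is part of the input.*

**Corollary 1.** Each of the problems (18), (19), and COMIMP has a deterministic polynomial algorithm with ratio $O(\sqrt m)$. For some absolute constant $c>0$, each is *NP*-hard to approximate within $c\sqrt m$.

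**Proof.** Replacing a column by one that dominates it preserves the committee property and the size. Thus (18) and MCFS have the same optimum, and their feasible solutions convert into each other in polynomial time.

A feasible pair $(t,s)$ for (19) gives a committee of size less than $2s$. Conversely, a feasible vector for (18) of size $q$ gives a feasible pair with $s=\lfloor q/2\rfloor+1\le q$. Approximation ratios therefore transfer between (18) and (19) with a loss of at most a factor of two.

For COMIMP, apply Theorem 2(b) with $X$ equal to the set of terms of $Q$. Return the shorter of the result and $Q$.

For the lower bound, take the instance of Section 2.3 and the explicit committee $t^0$ of polynomial size found in step 3. The vector $t=(p+1)t^0+\mathbf 1$ has positive coordinates and satisfies $Ct\ge\mathbf 1$. Let $n=m$, let $a_j$ be the $j$th unit vector, and let $Q$ list the $i$th column of $C$ exactly $t_i$ times. This is a COMIMP instance of polynomial size. Its optimum equals that of the MCFS instance, so Theorem 2(a) applies. The corollary is proved.

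**Remark 2.** In all these problems, the members of a committee come from a prescribed finite set. No bound is claimed for the MCLE and MASC problems of [1], in which they range over a whole vector space.

## CONCLUSIONS

Assuming $P\ne NP$, the approximability threshold of the minimal committee problem for $m$ finite sets is $\Theta(\sqrt m)$. The problem is therefore much harder to approximate than set cover, from which its earlier lower bounds were derived. The same threshold holds for the two associated integer programs and, with the dimension part of the input, for optimal committee improvement. The best constant factor remains undetermined.
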